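# A Tight Lower Bound for Black-Box Reductions from Weighted to Unweighted Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many adaptive rounds are needed to reduce weighted matroid intersection to unweighted matroid intersection. A reduction accesses the two input matroids only through an exact unweighted solver, which may return any optimal solution. Each call is assembled from arbitrary explicit matroids and at most $q$ matroids derived from the input, such as minors, duals and weight-induced matroids. For integer weights up to $W$, Huang, Kakimura and Kamiyama use $W$ successive calls with $q=2$. Dudeja and Grilnberger obtain the optimal value from one call with $q=2W$.

We show that every randomized reduction with polynomially many calls needs $\Omega(W/q)$ rounds, provided that the number of elements $n$ is at least a sufficiently large multiple of $qW^4\log n$. The same instances require $\Omega(1/(\epsilon q))$ rounds for a $(1-\epsilon)$-approximation with $\epsilon=\Theta(1/W)$. We also give an exact reduction with $O(\lceil W/q\rceil)$ rounds for every $q\ge2$.

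## 1 Introduction

We ask how much an algorithm for unweighted matroid intersection can help with the weighted problem. Let $\mathcal M_1$ and $\mathcal M_2$ be matroids on a set $\mathcal N$ of $n$ elements. The *unweighted* problem asks for a largest common independent set, whose size we denote by $k$. The *weighted* problem asks for a common independent set of largest weight under a given $w:\mathcal N\to\{1,\dots,W\}$. We denote that weight by OPT.

Several weighted algorithms are built around an unweighted one. Huang, Kakimura and Kamiyama [HKK19] solve the weighted problem with $W$ unweighted instances, and obtain a $(1-\epsilon)$-approximation with $O(\log(k)/\epsilon)$ instances. Chekuri and Quanrud [CQ16] showed that the instances may be solved approximately, by stopping an augmenting path algorithm early. Each of their scales still takes $1/\epsilon$ successive iterations, one for each pair of weight-induced matroids. Dudeja and Grilnberger [DG26] instead *unfold* the input into a single unweighted instance, made of $W$ restrictions of each matroid.

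Each of these methods pays a factor of $W$ or $1/\epsilon$, either in iterations or in copies of the matroids. Experience with bit scaling suggests that a polylogarithmic factor might be enough. We show that it is not when the unweighted algorithm is a black box.

To cover both iteration and unfolding, we use the following model. A *graded minor* of a matroid $\mathcal M$ on $\mathcal N$ is a direct sum
$$\bigoplus_{i=1}^h(\mathcal M|X_i')/X_i,\qquad X_1\subseteq X_1'\subseteq X_2\subseteq\dots\subseteq X_h'\subseteq\mathcal N .$$
The weight-induced matroid $\mathcal M^u$, whose bases are the maximum $u$-weight bases of $\mathcal M$, is the graded minor $\bigoplus_\theta(\mathcal M|\{u\ge\theta\})/\{u>\theta\}$. Every minor of a graded minor is again a graded minor.

**Definition 1.1.** A *call* is a pair of matroids on a common ground set. Each is formed by taking a direct sum of an explicitly given matroid and graded minors of $\mathcal M_1,\mathcal M_2,\mathcal M_1^*,\mathcal M_2^*$, then adding parallel elements and renaming elements. The *width* of the call is the total number of graded minors. The *solver* answers with a maximum cardinality common independent set.

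A *reduction* is given $\mathcal N$ and $w$, and learns about the matroids only through calls. It makes calls in *rounds*, each of which may depend on the answers from earlier rounds. It must succeed whichever optimal answers the solver chooses.

Computation is free, and the explicit matroids may have any size. A rank query is a call of width 1, so an exchange graph can be built in one round. The instances solved in [HKK19, CQ16] have width 2, and the unfolded instance has width $2W$.

**Theorem 1.1.** *There are constants $c,C>0$ with the following property. Let $W,q,Q$ be positive integers, and let $n$ be even with $n\ge CqW^4\log(nQ)$. Suppose a randomized reduction makes at most $Q$ calls, each of width at most $q$. Suppose it returns a $(1-c/W)$-approximation with probability at least $2/3$ on every instance with $n$ elements and weights in $\{1,\dots,W\}$. Then it uses at least $\lfloor cW/q\rfloor$ rounds in the worst case. This holds even if it only estimates* OPT *and the weights take only two consecutive values.*

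**Theorem 1.2.** *For every $q\ge2$, there is a deterministic reduction with calls of width at most $q$ that finds a maximum weight common independent set, for weights in $\{1,\dots,W\}$, in $O(\lceil W/q\rceil)$ rounds of $O(qn^2)$ calls.*

Thus, for $2\le q\le W$ and $n$ as in Theorem 1.1, the best product of rounds and width is $\Theta(W)$. Iteration and unfolding are the two ends of an optimal trade-off.

For approximation, take $W=\Theta(1/\epsilon)$. A black-box version of the framework of [CQ16] then needs $\Omega(1/\epsilon)$ rounds within a single scale, even with an exact solver. When all weights lie within a constant factor of each other, rounding them and applying Theorem 1.2 matches the bound $\Omega(1/(\epsilon q))$.

For common bases, the lower bound already applies to weights with one bit.

**Corollary 1.1.** *There is a constant $c>0$ such that every randomized reduction with polynomially many calls of constant width needs $\Omega((n/\log n)^{1/4})$ rounds to find a $(1-c)$-approximate maximum weight common base with probability $2/3$. This holds for even $n$ and weights in $\{0,1\}$.*

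These results concern rounds in the model of Definition 1.1. They do not bound the number of independence queries. They also do not apply to algorithms that rely on how the unweighted routine finds its answer, as [CQ16] does.

### 1.1 Main techniques and related work

Query bounds for the weighted problem have improved considerably since [CQ16]; see [Qua24, Ter26] for approximation and [EN26] for exact algorithms. We know of no earlier lower bound against reductions that have an exact solver.

The closest lower bounds concern parallel queries. Karp, Upfal and Wigderson [KUW85] hide a partition of the ground set that can only be discovered one part at a time. Chakrabarty, Chen and Khanna [CCK21] use two nested matroids over a hidden partition to show that matroid intersection needs $\tilde\Omega(n^{1/3})$ rounds of polynomially many rank queries. We borrow both devices. Their instances are unweighted, however, so one call solves them.

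Our instance has $\Theta(W)$ hidden layers, and its weighted optimum depends on all of them. We answer each round while revealing only $O(q)$ more layers. Two arguments are needed.

The first concerns the dual. A dual solution of a call selects $q$ layers. Its expected value is concave under translations of those layers, which pushes them toward the layers already revealed.

The second concerns the primal. The solver must return an *exactly* optimal set, and that set could carry information about every layer. We let the solver break ties by solving a weighted problem over the known constraints. The resulting weight splitting shows that a small repair makes the solution optimal for the true instance. This step is inspired by temporally repeated flows, in which the potentials of a static minimum cost flow specify a cut over time [FF58, HT00].

Theorem 1.2 combines unfolding [KLST01, DG26] with the standard analysis of steepest descent for $\mathrm L^\natural$-convex functions [Mur03, KS09].

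### 1.2 Paper organization

Section 2 collects the tools we use. Section 3 defines the hard instances and studies one matroid at a time. Section 4 presents the solver `guarded-solve` and proves the lower bounds. Section 5 proves Theorem 1.2.

## 2 Preliminaries

We refer to [Sch03] for standard facts about matroids.

### 2.1 Duality and weight splittings

Let $r_1,r_2$ be the rank functions of two matroids on $V$. By Edmonds's theorem [Edm70], the largest size of a common independent set is $\min_{U\subseteq V}r_1(U)+r_2(V\setminus U)$.

A common independent set $J$ that is not largest can be augmented along a shortest source–sink path in its exchange graph. In that graph, the first matroid determines the arcs entering elements outside $J$ and the arcs leaving elements of $J$. When $J$ is largest, the elements unreachable from the source form a minimizer $U$.

For $p\in\mathbb Z^V$, let
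$$\rho_i(p)=\sum_{\theta\ge1}r_i(\{p\ge\theta\}).$$
This is the maximum $p$-weight of an independent set in matroid $i$.

**Lemma 2.1 ([Fra81]).** *For integer weights $u$, the maximum weight of a common independent set is $\min_{p\in\mathbb Z^V}\rho_1(p)+\rho_2(u-p)$. If $p$ is a minimizer, then a common independent set is optimal iff it attains both $\rho_1(p)$ and $\rho_2(u-p)$.*

### 2.2 Nested matroids

Take a chain of sets $F_j$ with nonnegative integer capacities $\operatorname{cap}(j)$, including the empty set with capacity 0. The *slack* of a set $X$ at $j$ is $\operatorname{cap}(j)-|X\cap F_j|$. The sets with no negative slack form a *nested matroid*, with rank function
$$r(X)=\min_j\big(\operatorname{cap}(j)+|X\setminus F_j|\big)=|X|+\min_j\big(\operatorname{cap}(j)-|X\cap F_j|\big).\tag{2.1}$$

### 2.3 Random sets

**Lemma 2.2 ([McD89]).** *Suppose a function of at most $n$ independent variables changes by at most $\beta$ when one variable changes. Then it differs from its mean by more than $\beta\eta$ with probability at most $2e^{-2\eta^2/n}$.*

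**Lemma 2.3 ([BFNS14, Lemma 2.2]).** *Let $G$ be nonnegative and submodular. If a random set $R$ contains each element with probability at most $\lambda$, with arbitrary correlations, then $\mathbb E\,G(R)\ge(1-\lambda)G(\emptyset)$.*

## 3 A matroid induced by hidden layers

Let $D=2^{20}q$, and let $T\ge16D$ be a multiple of 4. Let $n$ be even with $n\ge CqT^4\log(nQ)$, where $C$ is a large constant. Put
$$m=\frac nT,\qquad \eta=\frac mT,\qquad \gamma=\Big\lfloor\frac{m}{32T^2}\Big\rfloor,\qquad\text{so that}\quad \gamma T\ge\frac{\eta}{64}.$$

We use two *profiles*, defined for $0\le j\le T$ by
$$s^+(j)=2\gamma j(T-j),\qquad s^-(j)=\min\{s^+(j),\ \gamma j(T-j)+3\gamma T^2/16\},$$
and extended by $s^\pm(T+1)=0$. They agree for $j\le T/4$ and for $j\ge3T/4$. Either profile $s$ takes integer values in $[0,m/64]$, and
$$s(j)+\gamma j^2\ \text{ is concave on }\{0,\dots,T\}.\tag{3.1}$$

Color half of $\mathcal N$ red and half blue. Red elements weigh $T+1$ and blue elements weigh $T$. Each element $e$ independently receives a uniform *layer* $\ell(e)\in\{1,\dots,T\}$. We call $\ell$ *regular* if every layer has between $m/4$ and $m$ elements of each color. By Lemma 2.2, this has probability at least $0.99$.

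A *layered matroid* is specified by an *offset* $\tau\in\{\mathbf 0,\mathbf 1_{\rm red}\}$ and a *sign* $o\in\{+1,-1\}$. It is the nested matroid with one constraint for each *label* $j=0,\dots,T+1$:
$$F_j=\begin{cases}\{e:\ell(e)+\tau(e)\le j\}&\text{if }o=+1,\\ \{e:\ell(e)+\tau(e)>j\}&\text{if }o=-1,\end{cases}\qquad \operatorname{cap}(j)=\lceil|F_j|/2\rceil+s(j).$$
In the hard instance, $\mathcal M_1$ has offset $\mathbf 0$ and sign $+1$, and $\mathcal M_2$ has offset $\mathbf 1_{\rm red}$ and sign $-1$.

**Lemma 3.1.** *A layered matroid has rank $n/2$, and reversing its sign gives its dual.*

*Proof.* The rank follows from (2.1), since $s\ge0$ and $\mathcal N$ occurs with capacity $n/2$. A set $X$ is independent in the dual iff $r(\mathcal N\setminus X)=n/2$. By (2.1), this says that for every $j$,
$$|X\setminus F_j|\le\operatorname{cap}(j)+|\mathcal N\setminus F_j|-n/2=\lceil|\mathcal N\setminus F_j|/2\rceil+s(j).\qquad∎$$

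The weighted optimum distinguishes the two profiles.

**Lemma 3.2.** *There is a number $\omega$ such that, for every regular $\ell$, we have $\mathrm{OPT}\le\omega$ under $s^-$ and $\mathrm{OPT}\ge\omega+n/4096$ under $s^+$. In both cases* OPT *is attained by a common base.*

*Proof.* Let $A_j=\{\ell\le j\}$ and $A_j'=\{\ell+\mathbf 1_{\rm red}\le j\}$. Each element $e$ lies in exactly $w(e)$ of the sets $A_j$ and $\mathcal N\setminus A_j'$ with $1\le j\le T$. So OPT is at most the sum of their capacities.

The chain $\emptyset\subseteq A_1'\subseteq A_1\subseteq A_2'\subseteq\cdots$ grows by one color class of one layer at each step. Choose $S$ with
$$|S\cap A_j|=\lceil|A_j|/2\rceil+s(j),\qquad |S\cap A_j'|=\lfloor|A_j'|/2\rfloor-s(j).$$
The number of elements this requires from a class is within $1+m/32$ of half its size, so $S$ exists by regularity. It has size $n/2$ and meets all $2T$ capacities exactly. Hence $S$ is an optimal common base, and
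$$0\le\mathrm{OPT}-\frac{(2T+1)n}4-2\sum_js(j)\le T.$$
Finally,
$$\sum_j\big(s^+(j)-s^-(j)\big)=\gamma\sum_{i=0}^{T/2}i(T/2-i)\ge\frac{\gamma T^3}{64}\ge\frac n{4096}\ge T.\qquad∎$$

### 3.1 Revealing layers

*State $t$* records $\ell(e)$ for every element with $\ell(e)\le tD$ or $\ell(e)>T-tD$. The other elements are *hidden*. An object is *determined by state $t$* if it is a function of that state, with the same function for both profiles.

Until the end of Section 4.2, we fix $t$ with $(t+1)D\le T/4$ and condition on state $t$. We subtract $tD$ from all layers and labels, and reindex $s$ accordingly. The hidden elements then have independent uniform layers in $\{1,\dots,L\}$, where $L=T-2tD$. Note that $L-2D\ge T/2$.

The labels $1,\dots,L$ are *inner*, and the rest are *outer*. The *depth* of an inner label or layer $j$ is $\min\{j,L+1-j\}$. It is *deep* if its depth exceeds $D$. Constraints at outer labels are determined by state $t$. Constraints at all labels that are not deep are determined by state $t+1$.

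An event is *negligible* if the probability that it occurs and $\ell$ is regular is at most $1/(n^3Q)$. Since $\eta^2/n=n/T^4$, a union of $3n^q$ deviations of the kind in Lemma 2.2 is negligible.

Fix a layered matroid and a set $X$ determined by state $t$. For inner $j$, define
$$\sigma(j)=s(j)+\mathbb E\big[|F_j|/2-|X\cap F_j|\big].\tag{3.2}$$
By Lemma 2.2 with $\beta=1/2$, the slack of $X$ is within $\eta$ of $\sigma(j)$ at every inner $j$, outside a negligible event.

A hidden element satisfies $\ell(e)+\tau(e)\le j$ with probability $(j-\tau(e))/L$. Whether any other element lies in $F_j$ does not depend on the inner label $j$. So the expectation in (3.2) is affine in $j$, and (3.1) gives that
$$\sigma(j)+\gamma j^2\ \text{ is concave on }\{1,\dots,L\}.\tag{3.3}$$

**Lemma 3.3.** *Let $X$ be determined by state $t$. Outside a negligible event, the smaller of its slacks at $1$ and $L$ is at most its slack at every deep label. In that case, $r(X)$ can be computed from state $t+1$.*

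*Proof.* For deep $j$, (3.3) gives
$$\sigma(j)-\min\{\sigma(1),\sigma(L)\}\ge\gamma(j-1)(L-j)\ge\gamma DT/2>2\eta.$$
This proves the first claim. The deep labels can then be omitted from (2.1). ∎

A graded minor may have many summands, but only one of them can depend on the deep layers.

**Lemma 3.4.** *Consider a graded minor of a layered matroid, whose chain is determined by state $t$. Outside a negligible event, all but at most one of its summands can be computed explicitly from state $t+1$.*

*Proof.* One of $F_1,F_L$ is contained in every deep $F_j$, and the other contains every deep $F_j$. Call these the lower and the upper constraint. A set is *low* if its slack at the lower constraint is at most all of its deep slacks. Define *high* in the same way with the upper constraint. Subsets of a low set are low, and supersets of a high set are high.

Apply Lemma 3.3 to the at most $n+1$ distinct sets $X_i'$. This involves at most $T(n+1)$ deviations, whose union is still negligible. Comparing the slacks at $1$ and $L$ then certifies each $X_i'$ as low or as high.

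Let $i_0$ be the first index certified as high, or $h+1$ if there is none. A summand before $i_0$ involves only ranks of low sets. A summand after $i_0$ involves only ranks of high sets. None of these ranks needs a deep label. ∎

## 4 A solver that reveals few layers

We first treat calls of a special form. A *basic call* is a pair $(\mathcal L,\mathcal K)$ on a set $V$, where $\mathcal K$ is explicit and $\mathcal L$ is a direct sum of at most $q$ layered matroids. We call these summands *pieces*.

Piece $\alpha$ has sign $o_\alpha$, ground set $V_\alpha$ (a copy of $\mathcal N$), and constraint sets $F_{\alpha,j}$. Each $v\in V_\alpha$ has the layer $\ell(v)$ of the element it copies, and the offset $\tau(v)$ given by its piece.

**Theorem 4.1.** *For a basic call determined by state $t$,* `guarded-solve` *returns a set determined by state $t+1$. Outside a negligible event, this set is a maximum cardinality common independent set.*

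```
guarded-solve(L, K)
  // the first four steps use only state t
  L_out ← L, keeping only the constraints at outer labels
  truncate K to the rank of the intersection of L_out and K
  u(v) ← 2|V| + 1 + o_α·τ(v) for each piece α and each v ∈ V_α
  I ← a maximum u-weight common independent set of L_out and K
  // the remaining steps use only state t+1
  L_guard ← L, with the deep constraints replaced by guards
  J ← a maximal subset of I that is independent in L_guard
  while J has an augmenting path with respect to (L_guard, K)
    augment J along a shortest one
  return J
```
*Figure 1: The solver* `guarded-solve`. *Ties are broken by a fixed rule.*

The truncation removes no common independent set of $\mathcal L$ and $\mathcal K$. From now on $\mathcal K$ denotes the truncated matroid. The weights $u$ force $I$ to have maximum cardinality, so $I$ is a base of $\mathcal K$.

For inner $j$, let $\sigma_\alpha(j)$ be the quantity (3.2) for $X=I\cap V_\alpha$. For outer $j$, let it be the actual slack of $I\cap V_\alpha$, which is nonnegative.

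Each piece has two *guards*. For a positive piece:

- the left guard has set $\{v\in V_\alpha:\ell(v)\le D\}$ and *position* $D$;
- the right guard has set $\{v\in V_\alpha:\ell(v)\le L-D\}$ and position $L+1-D$.

For a negative piece we complement these sets in $V_\alpha$. Put $\mu=32q\eta$, and note that $\mu\le m$. For a guard $\Gamma$ at position $j$, define
$$\sigma_\alpha(\Gamma)=\sigma_\alpha(j)-\mu,\qquad\operatorname{cap}(\Gamma)=|I\cap\Gamma|+\lfloor\sigma_\alpha(\Gamma)\rfloor.$$
The guards and the retained constraints of a piece form a chain. If some capacity is negative, the solver returns $\emptyset$.

A *labeling* $\Lambda$ selects a label or a guard $\Lambda_\alpha$ for each piece. It is *true* if it selects no guard, and *guarded* if it selects no deep label. Let $Y_\Lambda$ be the union of the selected sets. Define
$$G(Y)=r_{\mathcal K}(V\setminus Y)-|I\setminus Y|,\qquad \operatorname{cost}(\Lambda)=G(Y_\Lambda)+\sum_\alpha(\text{slack of }I\text{ at }\Lambda_\alpha).$$
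The function $G$ is nonnegative and submodular. It changes by at most 1 when an element is added, and $G(\emptyset)=G(V)=0$.

**Lemma 4.1.** *The optimum of $(\mathcal L,\mathcal K)$ is $|I|$ plus the least cost of a true labeling. If all capacities are nonnegative, the optimum of $(\mathcal L_{\rm guard},\mathcal K)$ is $|I|$ plus the least cost of a guarded labeling.*

*Proof.* Substitute (2.1) into Edmonds's theorem, and use $\min_U\big(|U\setminus Y|+r_{\mathcal K}(V\setminus U)\big)=r_{\mathcal K}(V\setminus Y)$. The optimum becomes the minimum of
$$\sum_\alpha\operatorname{cap}(\Lambda_\alpha)+r_{\mathcal K}(V\setminus Y_\Lambda)=|I|+\operatorname{cost}(\Lambda).\qquad∎$$

We compare labelings through the averages
$$g(\Lambda)=\mathbb E\,G(Y_\Lambda),\qquad f(\Lambda)=g(\Lambda)+\sum_\alpha\sigma_\alpha(\Lambda_\alpha).$$
Call $\ell$ *typical* if:

- it is regular;
- every slack of $I$ is within $\eta$ of the corresponding value of $\sigma_\alpha$; and
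- $|G(Y_\Lambda)-g(\Lambda)|\le q\eta$ for every labeling $\Lambda$.

There are at most $(T+4)^q$ labelings, and each element has at most $q$ copies. By Lemma 2.2, failure to be typical is negligible. We may therefore assume that a typical $\ell$ exists. For typical $\ell$,
$$|\operatorname{cost}(\Lambda)-f(\Lambda)|\le2q\eta\quad\text{for every }\Lambda.\tag{4.1}$$

### 4.1 Feasibility

We first show that $I$ needs only a small repair.

**Lemma 4.2.** *For every piece $\alpha$ and inner label $j$, we have $\sigma_\alpha(j)\ge-3m$. If $\ell$ is typical, then all capacities of $\mathcal L_{\rm guard}$ are nonnegative, and all slacks of $I$ in $\mathcal L_{\rm guard}$ are at least $-5m$.*

*Proof.* Take a typical $\ell$. The sets at consecutive labels differ in at most $2m$ elements. So the slacks there differ by at most $m+m/64+1/2\le2m$.

The slacks at the outer labels $0$ and $L+1$ are nonnegative. Hence $\sigma_\alpha(1),\sigma_\alpha(L)\ge-3m$, and concavity extends this bound to all inner labels. The bound on the slacks follows because $\eta,\mu\le m$.

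A guard at position $j$ differs from $F_{\alpha,j}$ in at most $2m$ elements. Its capacity is therefore at least $\operatorname{cap}(j)-2m-\eta-\mu-1$. This is positive, because $F_{\alpha,j}$ contains $D-1$ whole layers and so $\operatorname{cap}(j)\ge(D-1)m/4$. ∎

**Lemma 4.3.** *If $\ell$ is typical, then in each piece $I$ and $J$ differ in at most $15qm$ elements of deep layers.*

*Proof.* By (2.1) and Lemma 4.2, the initial $J$ omits at most $5m$ elements of $I$ from each piece. Since $\mathcal K$ has rank $|I|$, there are at most $5qm$ augmentations.

Swapping two elements of one piece that both lie in deep layers is an automorphism of $\mathcal L_{\rm guard}$. If both are outside the current $J$, they have the same in-neighbors in the exchange graph. If both are inside, they have the same out-neighbors. A shortest path thus contains at most one element of each kind. The total change is at most $5m+10qm\le15qm$. ∎

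**Lemma 4.4.** *Outside a negligible event, $J$ is independent in $\mathcal L$.*

*Proof.* Only the deep labels need checking. Fix a piece $\alpha$ with left guard $\Gamma$ and right guard $\Gamma'$, and a deep label $j$. Write $j=\lambda D+(1-\lambda)(L+1-D)$, and let $\Delta(X)=|J\cap X|-|I\cap X|$.

Condition on state $t+1$, which determines $J$. An element outside the deep layers belongs to all or none of $\Gamma,\Gamma',F_{\alpha,j}$. An element $v$ of a deep layer satisfies $\ell(v)+\tau(v)\le j$ with probability $(j-D-\tau(v))/(L-2D)$. This is within $2/T$ of $1-\lambda$.

Apply Lemma 2.2 under this conditioning, to all $\alpha$ and $j$, and use Lemma 4.3. Outside a negligible event, $\ell$ is typical and
$$\begin{aligned}\Delta(F_{\alpha,j})&\le\lambda\Delta(\Gamma)+(1-\lambda)\Delta(\Gamma')+30q\eta+\eta\\&\le\lambda\sigma_\alpha(D)+(1-\lambda)\sigma_\alpha(L+1-D)-\mu+31q\eta\\&\le\sigma_\alpha(j)-\eta.\end{aligned}$$
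The second line uses the capacities of the guards, and the third uses concavity. The slack of $I$ at $j$ is at least $\sigma_\alpha(j)-\eta$, so the slack of $J$ is nonnegative. ∎

### 4.2 Optimality

We now show that the guards do not lower the optimum. Given a labeling that uses guards, we first replace them by labels at a small increase in $f$. We then move those labels outward and recover more than we lost.

Call $U\subseteq V$ *tight* if $G(U)=0$. The weights $u$ were chosen to provide the following tight sets.

**Lemma 4.5.** *There are integers $\varphi_\alpha$ and tight sets $U_\theta$, for $\theta\in\mathbb Z$, such that a hidden $v\in V_\alpha$ lies in $U_\theta$ iff $\varphi_\alpha-o_\alpha\tau(v)\ge\theta$.*

*Proof.* By Lemma 2.1, there is an integral splitting $u=u_1+u_2$ such that $I$ has maximum $u_1$-weight in $\mathcal L_{\rm out}$ and maximum $u_2$-weight in $\mathcal K$.

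The hidden elements of $V_\alpha$ are interchangeable in $\mathcal L_{\rm out}$. So there is an integer $\psi_\alpha$ with $u_1\ge\psi_\alpha$ on those in $I$ and $u_1\le\psi_\alpha$ on the others. Replace $u_2$ by $u-\psi_\alpha$ on the hidden elements of $V_\alpha$. This can only raise weights in $I$ and lower weights outside $I$. Hence $I$ is still a maximum $u_2$-weight base of $\mathcal K$.

Such a base meets each set $\{u_2>-\theta\}$ in a base of that set. Therefore $U_\theta=\{u_2\le-\theta\}$ is tight. Take $\varphi_\alpha=\psi_\alpha-2|V|-1$. ∎

The following arguments use only that $\tau$ takes values in $\{0,1\}$. They are therefore symmetric under the *reflection*
$$\ell\mapsto L+1-\ell,\qquad j\mapsto L+1-j,\qquad\tau\mapsto1-\tau,\qquad o\mapsto-o.$$
It preserves every constraint set and exchanges left and right guards. It also preserves Lemma 4.5, with $\varphi_\alpha-o_\alpha$ in place of $\varphi_\alpha$.

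A *pattern* consists of a fixed set of non-hidden elements of $V$, together with fixed sets $Y^1,\dots,Y^L$ of hidden elements. It defines a random set $Y$, which contains the former set and each hidden $v$ with $v\in Y^{\ell(v)}$. Its *value* is $\mathbb E\,G(Y)$. Each $Y_\Lambda$ arises from a pattern. If $\Lambda$ is guarded, then $Y^i$ is the same set for all deep $i$.

**Lemma 4.6.** *Suppose a pattern has $Y^i=B$ for all deep $i$. Let $U$ be tight, and let $i_0\in\{1,\dots,L\}$ be a layer that is not deep. Replacing $Y^{i_0}$ by $Y^{i_0}\cap(B\cup U)$, or by $Y^{i_0}\cup(B\cap U)$, multiplies the value by at most $1+8/T$.*

*Proof.* The second operation is the first applied to complements and to the function $X\mapsto G(V\setminus X)$. So consider the first, and let $Y$ and $Y'$ be the old and new random sets.

Condition on the set $H$ of elements of $\mathcal N$ whose layer is deep or equal to $i_0$, and on the layers of all other elements. Each element of $H$ now lies in layer $i_0$ with probability $\lambda\le2/T$. Let $Y^\circ$ be the outcome of $Y$ when none of them does, and let $Z=Y^\circ\cup U$. The set $Z$ is fixed by the conditioning.

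We have $Y'\subseteq Z$. The set $R=Y\setminus Y'$ lies in layer $i_0$ and is disjoint from $Z$. Submodularity and Lemma 2.3 give
$$\mathbb E[G(Y)-G(Y')]\ge\mathbb E[G(Z\cup R)-G(Z)]\ge-\lambda G(Z).$$
Also, $Y'\cup U=Z\setminus R'$ for a set $R'$ that lies in layer $i_0$. Since $U$ is tight, submodularity gives $G(Y')\ge G(Y'\cup U)$. By Lemma 2.3 again,
$$\mathbb E\,G(Y')\ge(1-\lambda)G(Z).$$
Together these yield $\mathbb E\,G(Y)\ge(1-2\lambda)\,\mathbb E\,G(Y')$. Finally, $(1-4/T)^{-1}\le1+8/T$. ∎

**Lemma 4.7.** *Let $\Lambda$ be a guarded labeling that uses a guard and has $f(\Lambda)\le qm$. For some $a\ge1$, there is a true labeling $\Lambda'$ in which at least $a$ pieces have inner labels of depth at least $D/2$, and*
$$f(\Lambda')\le f(\Lambda)+192aq\eta.$$

*Proof.* Let $j_\alpha$ be the label of piece $\alpha$, or the position of its guard.

We first remove the left guards, if there are any. Let $a_1\le q$ be the least positive integer such that at most $a_1$ pieces have $D-a_1<j_\alpha\le D$. By minimality, the set $A$ of these pieces has size exactly $a_1$. We assign each $\alpha\in A$ a target $j_\alpha^*$. We also assign two tight sets $U^i,\bar U^i$ to each layer $i=D-a_1+x$ with $1\le x\le a_1$.

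*Positive pieces.* Let $\theta_1<\dots<\theta_h$ be the distinct values of $\varphi_\alpha$ among the positive pieces of $A$. If $\varphi_\alpha=\theta_y$, put $j^*_\alpha=D-a_1+y$. Put $U^i=U_{\theta_x}$ if $x\le h$, and $U^i=\emptyset$ otherwise. Checking the cases $y>x$, $y=x$ and $y<x$ shows that, for hidden $v$ in such a piece,
$$v\in U^i\iff i+\tau(v)\le j_\alpha^*.$$

*Negative pieces.* List their distinct values in decreasing order as $\bar\theta_1>\dots>\bar\theta_{\bar h}$, and define the targets in the same way. Put $\bar U^i=U_{\bar\theta_x+1}$ if $x\le\bar h$, and $\bar U^i=V$ otherwise. For hidden $v$ in such a piece,
$$v\in\bar U^i\iff i+\tau(v)>j_\alpha^*.$$

At each of these $a_1$ layers, apply the first operation of Lemma 4.6 with $U^i$ and the second with $\bar U^i$. The set $B$ contains no element of a positive piece of $A$, and every hidden element of a negative piece of $A$. On pieces outside $A$, the sets $Y^i$ and $B$ agree.

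The operations therefore intersect the positive pieces of $A$ with $U^i$, add $\bar U^i$ on the negative pieces of $A$, and change nothing else. The result is the pattern of the labeling that gives each $\alpha\in A$ the label $j_\alpha'=\min\{j_\alpha,j^*_\alpha\}$. These labels lie in $(D-a_1,D]$, so their depth is at least $D/2$.

Concavity and the bound $\sigma_\alpha(L)\ge-3m$ give
$$\sigma_\alpha(j'_\alpha)-\sigma_\alpha(j_\alpha)\le\frac{j_\alpha-j'_\alpha}{L-j_\alpha}\big(\sigma_\alpha(j_\alpha)+3m\big)\le\frac{2a_1}T\big(\sigma_\alpha(\Lambda_\alpha)+4m\big).$$
Each guard that is removed adds a further $\mu$.

Remove the right guards by reflection, using $a_2$ pieces. Set $a_1=0$ or $a_2=0$ if that side has no guards, and let $a=a_1+a_2\le q$. The $2a$ operations multiply $g$ by at most $(1+8/T)^{2a}\le1+32a/T$. Each $\sigma_\alpha(\Lambda_\alpha)+4m$ is nonnegative, so
$$f(\Lambda')-f(\Lambda)\le\frac{32a}T\Big(g(\Lambda)+\sum_\alpha\big(\sigma_\alpha(\Lambda_\alpha)+4m\big)\Big)+a\mu\le\frac{32a}T\cdot5qm+32aq\eta=192aq\eta.\qquad∎$$

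The next lemma recovers this loss. It is where the bound on the width limits how deep a call can reach.

**Lemma 4.8.** *Let $\Lambda'$ be a true labeling in which $a$ pieces have inner labels of depth at least $D/2$. Then some true labeling $\Lambda''$ has $f(\Lambda'')\le f(\Lambda')-512aq\eta$.*

*Proof.* Let $A$ be the set of these $a$ pieces. Keep the outer labels of $\Lambda'$ fixed, and let the other pieces range over all inner labels $j_\alpha$. Choose $\Lambda''$ to minimize
$$\tilde f=f-\frac\gamma2\sum_{\alpha\in A}j_\alpha(L+1-j_\alpha).$$
We claim that all inner labels of $\Lambda''$ have depth at most $q$. Given the claim, each term $j_\alpha(L+1-j_\alpha)$ with $\alpha\in A$ drops from at least $DL/4$ to at most $qL$. The drop is at least $DT/16$. Since $\tilde f(\Lambda'')\le\tilde f(\Lambda')$,
$$f(\Lambda')-f(\Lambda'')\ge a\gamma DT/32\ge aD\eta/2048=512aq\eta.$$

Suppose the claim fails for some piece. By reflection we may assume that it is positive. Let $[i_1,i_2]$ be the maximal interval around its label in which every integer is the label of a positive piece. This interval has at most $q$ members, so $2\le i_1$ and $i_2\le L-1$.

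Call the positive pieces with labels in this interval *moving*. Let $\Lambda^+$ and $\Lambda^-$ be obtained by adding $1$ and $-1$ to their labels. We show that
$$g(\Lambda^+)-g(\Lambda'')\le g(\Lambda'')-g(\Lambda^-).\tag{4.2}$$

A hidden element $v$ of a positive piece with inner label $j_\alpha$ lies in $Y_{\Lambda''}$ iff $\ell(v)$ is at most its *threshold* $z_v=j_\alpha-\tau(v)$. Expand each side of (4.2) by raising the thresholds of the hidden moving elements one at a time, in the same order on both sides.

On the left, the step for $v$ contributes $1/L$ times the expected marginal value of $v$ under $G$, given $\ell(v)=z_v+1$. On the right, it contributes $1/L$ times the expected marginal value given $\ell(v)=z_v$. Let $e\in\mathcal N$ be the element that $v$ copies, and give all other elements of $\mathcal N$ the same layers on both sides. Compare the two sets to which $v$ is added.

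- Non-hidden elements, and elements of pieces with outer labels, have the same membership in both.
- A hidden copy of an element other than $e$ that is present on the right is present on the left, since thresholds only increase.
- A moving copy of $e$ has the same membership in both, since its layer and threshold both increase by 1.
- A copy of $e$ in a negative piece that is present on the right is present on the left, since its layer increases.
- Any remaining copy of $e$ has threshold at most $i_1-2$ or at least $i_2+1$. Since $i_1-1\le z_v\le i_2$, its membership is the same in both.

So the set on the left contains the set on the right, and submodularity proves (4.2). By (3.3), the other terms of $\tilde f$ are strictly concave in each moving label. Hence $\Lambda^+$ or $\Lambda^-$ has smaller $\tilde f$ than $\Lambda''$, a contradiction. ∎

*Proof of Theorem 4.1.* The output is determined by state $t+1$ by construction. Outside a negligible event, $\ell$ is typical and $J$ is independent in $\mathcal L$, as shown in the proof of Lemma 4.4. The set $J$ is optimal for $(\mathcal L_{\rm guard},\mathcal K)$.

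Let $\Lambda$ be a guarded labeling of least cost. By Lemma 4.1, it suffices to find a true labeling that costs no more. If $\Lambda$ uses no guard, it is itself true.

Otherwise, note that $\operatorname{cost}(\Lambda)\le0$, because selecting the empty set in every piece costs 0. By (4.1), $f(\Lambda)\le2q\eta\le qm$. Lemmas 4.7 and 4.8 give a true labeling $\Lambda''$ with $f(\Lambda'')\le f(\Lambda)-320q\eta$. By (4.1), $\operatorname{cost}(\Lambda'')<\operatorname{cost}(\Lambda)$. ∎

### 4.3 Removing the restriction to basic calls

**Lemma 4.9.** *Suppose $(t+4)D\le T/4$. Every call of width at most $q$ whose description is determined by state $t$ has an answer determined by state $t+4$. This answer is correct outside a union of $O(qn)$ negligible events.*

*Proof.* By Lemmas 3.1 and 3.4, in state $t+1$ we can replace each graded minor by the direct sum of an explicit matroid and at most one minor of a layered matroid.

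Let $\mathcal A_1$ and $\mathcal A_2$ be the two sides of the call before parallel elements are added, on disjoint sets $E_1$ and $E_2$. Each element of the call is an edge between $E_1$ and $E_2$. The common independent sets are the matchings whose endpoints are independent on both sides. Let $\nu$ be the optimum. We transform this problem three times.

*(a) Moving all minors to one side.* Let $\mathcal A=\mathcal A_1\oplus\mathcal A_2^*$, and let $r^*$ be the rank of $\mathcal A_2^*$. Let $\mathcal P$ be the transversal matroid in which $J_1\cup J_2$, with $J_i\subseteq E_i$, is independent iff $J_1$ can be matched into $E_2\setminus J_2$.

Every independent set of $\mathcal A_2$ avoids a base of $\mathcal A_2^*$. So the optimum $\nu'$ of $(\mathcal A,\mathcal P)$ is at least $\nu+r^*$. Given an optimal $J_1\cup J_2$, extend $J_2$ greedily to a base of $\mathcal A_2^*$, and discard the matching edges that meet this base. At least $|J_1|-(r^*-|J_2|)\ge\nu$ edges remain, and they answer the call.

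*(b) Undoing the minors.* By Lemma 3.1, $\mathcal A=\mathcal E\oplus(\mathcal L|X')/X$. Here $\mathcal E$ is explicit on a set $E$, and $\mathcal L$ is a direct sum of at most $q$ layered matroids on a set $V$. Extend $\mathcal P$ to $\mathcal P'$ by adding $X$ as coloops and $V\setminus X'$ as loops.

An optimal solution $J$ of $(\mathcal E\oplus\mathcal L,\mathcal P')$ has size at least $\nu'+r_{\mathcal L}(X)$. The rank of $J\setminus X$ in $\mathcal A$ is at least $|J|-r_{\mathcal L}(X)$. So a greedily chosen maximal $\mathcal A$-independent subset of $J\setminus X$ is optimal for $(\mathcal A,\mathcal P)$.

*(c) Absorbing the explicit summand.* For $Z\subseteq V$, let $\kappa(Z)$ be the largest size of a $\mathcal P'$-independent subset of $E\cup Z$ whose part in $E$ is independent in $\mathcal E$. By Edmonds's theorem,
$$\kappa(Z)=\min_{S\subseteq E}\ r_{\mathcal E}(E\setminus S)+r_{\mathcal P'}(S\cup Z).$$
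Partial minimization preserves submodularity, and the marginal values of $\kappa$ are 0 or 1. Hence $\kappa(Z)-\kappa(\emptyset)$ is the rank function of an explicit matroid $\mathcal K$ on $V$.

Let $Z$ be optimal for the basic call $(\mathcal L,\mathcal K)$. Every solution $J$ of $(\mathcal E\oplus\mathcal L,\mathcal P')$ satisfies
$$|J|\le\kappa(\emptyset)+r_{\mathcal K}(J\cap V)\le\kappa(\emptyset)+|Z|=\kappa(Z).$$
So a set attaining $\kappa(Z)$ is optimal, and finding one involves only explicit matroids.

Theorem 4.1 supplies $Z$ in state $t+2$. The outcome of a greedy procedure is determined by the ranks of the prefixes of its order. This requires at most $n+1$ ranks in each layered matroid. By Lemma 3.3, we can complete (b) in state $t+3$ and (a) in state $t+4$. ∎

*Proof of Theorem 1.1.* Take $c=2^{-25}$. We may assume that $cW/q\ge1$. Let $T$ be the largest multiple of 4 that is less than $W$. Then $T\ge W/2\ge16D$, and $cW/q\le T/(16D)$. Suppose the reduction uses at most $R\le T/(16D)$ rounds.

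Fix its random bits and run it on the instance of Section 3. In the *ideal run*, each call receives the answer from Lemma 4.9, whether or not that answer is correct. We stop the run if it exceeds its limits on calls, width or rounds.

By induction, the calls of round $i$ are determined by state $4(i-1)$, and the output is determined by state $4R$. Since $4RD\le T/4$, Lemma 4.9 applies throughout. The output of the ideal run therefore has the same distribution under both profiles.

Now let the actual solver give the ideal answer whenever it is correct, and any correct answer otherwise. The probability that $\ell$ is irregular, or that the two runs differ, is at most $0.01+O(qnQ)/(n^3Q)<0.1$.

Since $\mathrm{OPT}\le Wn$, a $(1-c/W)$-approximation has error at most $cn<n/4096$. By Lemma 3.2, for regular $\ell$ its value exceeds $\omega$ exactly when the profile is $s^+$. So the ideal output exceeds $\omega$ with probability at least $2/3-0.1$, and also with probability at most $1/3+0.1$. This is a contradiction. ∎

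*Proof of Corollary 1.1.* For constant $q$ and polynomial $Q$, we may take $T=\Theta((n/\log n)^{1/4})$. Use the same matroids with weights $\mathbf 1_{\rm red}$. By Lemma 3.2, the best common base has weight $\mathrm{OPT}-Tn/2\le n$. This value differs by at least $n/4096$ between the profiles, so the preceding proof applies. ∎

## 5 A reduction that matches the lower bound

We return to arbitrary matroids and weights in $\{1,\dots,W\}$. Let $b=\lfloor q/2\rfloor$, and let
$$\Phi(p)=\rho_1(p)+\rho_2(w-p)$$
be the function in Lemma 2.1. A scalar added to a vector is added to every coordinate. Clamping $p$ to the box $[0,w]$ does not increase $\Phi$. We minimize $\Phi$ by repeatedly minimizing it over a box of side $b$.

**Lemma 5.1.** *For any integer vector $p$, a minimizer of $\Phi$ over the integer points of $[p,p+b]$ can be found with one call of width at most $2b$, followed by one round of $O(bn^2)$ rank queries.*

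*Proof.* For an integer vector $y$, define a matroid $\mathcal U_i(y)$ on $\mathcal N\times\{1,\dots,b\}$ as follows. The pair $(e,x)$ has level $y(e)+x$. Pairs of level at most 0 are loops. For each $\theta\ge1$, the pairs of level $\theta$ form a direct summand $(\mathcal M_i|\{y\ge\theta-b\})/\{y\ge\theta\}$. The summands in one residue class of $\theta$ modulo $b$ form a graded minor.

If $U$ contains $d(e)$ pairs for each element $e$, then
$$r_{\mathcal U_i(y)}(U)+\rho_i(y)=\sum_{\theta\ge1}r_i\big(\{y\ge\theta\}\cup\{e:(e,\theta-y(e))\in U\}\big)\ge\rho_i(y+d).$$
The inequality holds because each $e$ lies in at least $y(e)+d(e)$ of these sets. It is an equality when $U=\{(e,x):x\le d(e)\}$.

Call the solver on $\mathcal U_1(p)$ and $\mathcal U_2(w-p-b)$, identifying $(e,x)$ in the first with $(e,b+1-x)$ in the second. Up to a fixed additive constant, Edmonds's objective at $U$ is at least $\Phi(p+d)$, with equality for $U=\{(e,x):x\le d(e)\}$. So any minimizer $U$ gives a minimizer $p+d$ over the box.

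We read $U$ from the exchange graph of the solver's answer. There are $bn$ pairs, and each summand has at most $n$ of them, so this graph takes $O(bn^2)$ rank queries to build. ∎

**Lemma 5.2.** *Suppose $[p,p+h+b]$ contains a global minimizer of $\Phi$, for an integer $h\ge0$. If $p'$ minimizes $\Phi$ over $[p,p+b]$, then $[p',p'+h]$ contains a global minimizer.*

*Proof.* For integer vectors $y,z$ and an integer $a\ge0$,
$$\Phi(y)+\Phi(z)\ge\Phi\big((y-a)\vee z\big)+\Phi\big(y\wedge(z+a)\big).\tag{5.1}$$
For $\rho_i$ in place of $\Phi$, this follows by applying submodularity to $\{y\ge\theta+a\}$ and $\{z\ge\theta\}$ for all $\theta\ge1$, and monotonicity to the first $a$ level sets of $y$. For the term $\rho_2(w-\cdot)$, apply that inequality to $w-z$ and $w-y$.

Let $p^*$ be the given minimizer. Since $p^*\wedge p'\in[p,p+b]$, inequality (5.1) with $a=0$ shows that $y=p^*\vee p'$ is a global minimizer. Since $(y-h)\vee p'\in[p,p+b]$, the same inequality with $a=h$ shows that $y\wedge(p'+h)$ is one too. ∎

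*Proof of Theorem 1.2.* Start from $p=0$ and apply Lemma 5.1 a total of $\lceil W/b\rceil$ times. By Lemma 5.2, we reach a global minimizer $p$, which we clamp to $[0,w]$.

It remains to find an optimal set. Let $p_1=p$, $p_2=w-p$, and $Z_i=\{p_i=0\}$. By Lemma 2.1, a set $I$ is optimal iff, for $i=1,2$, it extends to a base of $\mathcal M_i^{p_i}$ by adding elements of $Z_i$.

Query $k_i=r_i(\mathcal N)$. Then make one call for each $x\in\{0,\dots,\min(k_1,k_2)\}$, all in one round. The ground set is $\mathcal N\cup Z_1'\cup Z_2'$, where $Z_i'$ is a new copy of $Z_i$. The first matroid is $\mathcal M_1^{p_1}$ with $Z_1'$ parallel to $Z_1$, plus a summand that allows any $k_2-x$ or fewer elements of $Z_2'$. The second is defined symmetrically. Each of these calls has width 2.

A common independent set of size $k_1+k_2-x$ contains a base of each $\mathcal M_i^{p_i}$, up to parallel copies. So it meets $\mathcal N$ in an optimal set. Conversely, such a common independent set exists when $x$ is the size of an optimal set. The total number of rounds is $O(\lceil W/q\rceil)$. ∎
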